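# The Price of Adaptive Density Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive density stability (ADS), introduced by Momeni Hamaneh, Mojahedian and Yassaee, requires that replacing one training example change an algorithm's output density by at most $\gamma$ times its marginal. It controls the $V_2$ correlation and the generalization gap, but does not say whether the algorithm learns. We determine how accurate an ADS algorithm can be. For every loss family closed under $\ell\mapsto1-\ell$, we characterize the minimax excess risk up to universal constants, for all sample sizes $n$ and all $\gamma$, through a maximin robustness margin. For $\gamma\le1$ and $d\ge2$ dimensions, the optimal rates are $(n\gamma)^{-1/(d+2)}$ for Lipschitz losses, $(n\gamma)^{-1/(d+1)}$ for convex Lipschitz losses, and $(n\gamma)^{-2/(d+2)}$ for linear losses. For $K$ hypotheses we obtain the sharp asymptotic value $\sqrt{2K/(n\gamma)}$. For arbitrary bounded losses, ADS and pure differential privacy can learn the same problems, but ADS pays a covering number where privacy pays its logarithm. The optimal rates are attained by a truncated linear posterior. Gibbs posteriors cannot improve on $1/\log(n\gamma)$ for any loss family with the above closure property.

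## 1 Introduction

A stability condition explains why training error predicts test error (Bousquet and Elisseeff, 2002). Such an explanation is useful only if stable algorithms can also have small training error, since an algorithm that ignores its data is perfectly stable. Each stability condition therefore has a statistical price.

Momeni Hamaneh et al. (2026) bound generalization through the $V_\alpha$ correlation between a sample $S$ and the learned hypothesis $W$. To control the case $\alpha=2$, they introduce adaptive density stability:
$$
|p(w|S)-p(w|S')|\le\gamma\,p(w)
$$
for datasets that differ in one example, where $p(w)$ is the marginal output density. Their Theorem 4 gives $V_2(S;W)\le\gamma\sqrt{n/2}$ and an expected generalization gap of order $\gamma$. Their Example 5.1 verifies $\gamma=O(1/n)$ for Gibbs posteriors at fixed temperature. They note that the constant grows exponentially with the inverse temperature.

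In this paper, we ask for the smallest excess risk that any ADS algorithm can achieve. The answer separates two exponential costs. The cost in the accuracy is specific to Gibbs posteriors, and another algorithm removes it. The cost in the dimension is inherent in ADS.

The governing quantity is a *margin*, which measures how much the risk function can be perturbed before a given hypothesis stops being nearly optimal. Accurate ADS learning requires a single prior with large average margin under every data distribution. Given such a prior, an optimal algorithm samples in proportion to a truncated margin and occasionally samples from the prior itself.

**Contributions.**

1. **A minimax characterization.** For every symmetric loss family, we determine the optimal excess risk under ADS up to universal constants (Theorem 1). The upper bound holds for all bounded losses.
2. **Covering numbers replace entropy.** For arbitrary bounded losses, the value of $n\gamma$ needed for accuracy $\epsilon$ lies between orders $N/\epsilon$ and $N/\epsilon^2$, where $N$ is a fractional covering number (Theorem 2).
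3. **Sharp rates.** We solve binary classification, Lipschitz losses on every compact metric space, and convex and linear losses on the Euclidean ball (Theorems 3 and 4). For finitely many hypotheses we find the leading constant (Theorem 5).
4. **Consequences for generalization and Gibbs posteriors.** For symmetric losses, $\gamma=O(1/n)$ rules out vanishing excess risk. On the other hand, the known ADS generalization bound improves by a factor of the excess risk (Corollary 1). Every Gibbs posterior needs $n\gamma$ exponential in $1/\epsilon$ (Theorem 6).

## 2 Preliminaries and Related Work

### 2.1 Statistical Learning Setup

Let $\ell:\mathcal W\times\mathcal Z\to[0,1]$ be a measurable loss. Write $L_\mu$ for the population risk under $\mu$, $L_S$ for the empirical risk on $S\in\mathcal Z^n$, and
$$
\Delta_\mu(w)=L_\mu(w)-\inf_{w'\in\mathcal W}L_\mu(w').
$$
The loss induces the pseudometric
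$$
\rho(w,w')=\sup_z|\ell(w,z)-\ell(w',z)|,
$$
whose diameter we denote by $D$. We assume that $D>0$ and that $(\mathcal W,\rho)$ is separable and carries its Borel $\sigma$-field. Infima over $\mathcal W$ below can then be taken over a countable set.

An algorithm $A$ assigns an output law $P_S$ on $\mathcal W$ to each dataset. Its marginal is $P_\mu=\mathbb E_{S\sim\mu^{\otimes n}}P_S$. Its worst-case excess risk and expected generalization gap are
$$
\mathrm{err}(A)=\sup_\mu\int\Delta_\mu\,dP_\mu,
\qquad
\overline{\mathrm{gen}}=\mathbb E[L_\mu(W)-L_S(W)].
$$

Throughout, $\pi$ ranges over probability measures on $\mathcal W$. We use three standard quantities:
$$
\mathcal E_0=\inf_\pi\sup_\mu\int\Delta_\mu\,d\pi,
\qquad
\frac1{N(\epsilon)}=\sup_\pi\inf_\mu\pi\{\Delta_\mu\le\epsilon\},
$$
$$
\mathfrak R_n=\sup_{z_1,\dots,z_n}\mathbb E\sup_w\frac1n\sum_{i=1}^n\sigma_i\ell(w,z_i),
$$
where the $\sigma_i$ are independent uniform signs. These are the minimax risk without data, the fractional covering number, and the worst-case Rademacher complexity. The symbol $\asymp$ hides universal constants only.

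**Definition 1 (Symmetric losses).** The loss is *symmetric* if for each $z$ there is a $\bar z$ with $\ell(\cdot,\bar z)=1-\ell(\cdot,z)$.

Binary classification is symmetric, with $\bar z$ obtained by flipping the label. So are linear losses with a centrally symmetric data domain, and the family of all 1-Lipschitz losses on a metric space.

### 2.2 Stability, Privacy and Covering Numbers

To our knowledge, the minimax risk under ADS has not been studied, and Gibbs posteriors are the only algorithms for which ADS has been verified. Our arguments draw on several earlier lines of work.

**Relation to differential privacy.** Beimel et al. (2019) characterize pure private learning by the representation dimension; see also Alon et al. (2024). The quantity $\log N$ is its analogue in our setting. Fractional covering numbers also appear in interactive decision making (Chen et al., 2024). The common part of all output laws, which we call the floor, is a Doeblin minorant and resembles the privacy blanket of Balle et al. (2019).

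**Robustness and smooth selection.** Scoring an output by the amount of data that must change is the idea of the inverse sensitivity mechanism (Asi and Duchi, 2020) and of robustness-to-privacy reductions (Hopkins et al., 2023; Asi et al., 2023). Those methods exponentiate the score. We instead apply the thresholding used in sparsemax (Martins and Astudillo, 2016). Epasto et al. (2020) study trade-offs between accuracy and smoothness for such selection rules, with smoothness measured by norms and divergences of the output vector.

**Constrained minimax risk.** Chakraborty et al. (2026) study minimax estimation under worst-case and average-case stability. Our lower bounds use a coupled two-point argument of the kind used by Barber and Duchi (2014). Under ADS, all the two-point comparisons constrain the same measure, so they can be combined across the hypothesis space.

### 2.3 Adaptive Density Stability

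**Definition 2 (Momeni Hamaneh et al., 2026).** An algorithm is *$\gamma$-ADS*, for $\gamma>0$, if
$$
|P_S-P_{S'}|\le\gamma P_\mu \tag{1}
$$
as measures, for all datasets $S,S'$ differing in one example and all distributions $\mu$.

Our algorithms satisfy the density form of (1) at every $w$. Our lower bounds need only (1). The original definition leaves $\mu$ implicit. We require it for all $\mu$ because the learner does not know the distribution, and the Gibbs example has this property. Remark 1 treats a single $\mu$.

We study
$$
\mathcal E(n,\gamma)=\inf\{\mathrm{err}(A):A\text{ is }\gamma\text{-ADS on }n\text{ examples}\},
$$
and write $B=n\gamma$ for the *stability budget*.

## 3 The Margin Framework

### 3.1 The maximin margin

For $\epsilon>0$, define the margin of $w$ under $\mu$ by
$$
r^\epsilon_\mu(w)=\left[\inf_{w':\,\rho(w,w')>0}\frac{L_\mu(w')-L_\mu(w)+\epsilon}{\rho(w,w')}\right]_0^1, \tag{2}
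$$
where $[\cdot]_0^1$ denotes clipping to $[0,1]$. When positive, it is the largest $r\le1$ such that $w$ stays $\epsilon$-optimal after any $r$-Lipschitz function is added to $L_\mu$. Directly from (2),
$$
r^\epsilon_\mu(w)>0\ \Longrightarrow\ \Delta_\mu(w)\le\epsilon,
\qquad
\Delta_\mu(w)\le\epsilon\le1\ \Longrightarrow\ r^{2\epsilon}_\mu(w)\ge\epsilon. \tag{3}
$$
The *maximin margin* and its associated rate are
$$
\Psi(\epsilon)=\sup_\pi\inf_\mu\int r^\epsilon_\mu\,d\pi,
\qquad
\Phi(B)=\inf_{\epsilon>0}\left\{\epsilon+\frac{D}{1+B\,\Psi(\epsilon)}\right\}.
$$

### 3.2 A characterization of the minimax excess risk

**Theorem 1 (The price of ADS).** *For every loss, every $n\ge1$ and every $\gamma>0$,*
$$
\mathcal E(n,\gamma)\le4\Phi(B)+2\min\{\gamma\Phi(B),\mathfrak R_n\}.
$$
*If the loss is symmetric, then also*
$$
\mathcal E(n,\gamma)\ge\max\{\Phi(B)/35,\ \mathfrak R_n/8\}.
$$
*Thus, for symmetric losses,*
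$$
\mathcal E(n,\gamma)\asymp\Phi(n\gamma)+\mathfrak R_n,
$$
*and $\mathcal E(n,\gamma)\asymp\Phi(n\gamma)$ when $\gamma\le1$.*

**The margin posterior.** Fix $\epsilon$, a prior $\pi$, and a number $0<\psi\le\inf_\mu\int r^\epsilon_\mu\,d\pi$. Let $r_S$ be the margin under the empirical distribution of $S$. The algorithm behind the upper bound has the following density with respect to $\pi$:
$$
p(w|S)=\eta+(1-\eta)\frac{(r_S(w)-\tau_S)_+}{\psi},
\qquad
\eta=\frac4{4+B\psi}. \tag{4}
$$
The threshold $\tau_S\ge0$ makes the density integrate to one.

*Proof sketch.* One example moves both $r_S$ and $\tau_S$ by at most $2/n$, and the constant $\eta$ bounds the marginal from below. Conversely, every ADS algorithm has a floor: a measure below all its marginals that controls all changes in its output law. Accuracy forces the floor to have small mass. It also forces the floor to charge each near-optimal set in inverse proportion to that set's smallest margin. The full proof is in Appendix A. ∎

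### 3.3 Arbitrary losses and covering numbers

**Theorem 2 (Covering bounds).** *Let the loss be arbitrary and let $0<\epsilon\le1$.*

1. *If $\gamma\le1$ and $B\ge N(\epsilon)/\epsilon^2$, then $\mathcal E(n,\gamma)\le18\epsilon$.*
2. *If a $\gamma$-ADS algorithm has $\mathrm{err}(A)\le\epsilon$, then*
$$
1+B\ge\tfrac12N(2\epsilon)\max\{1,\mathcal E_0/\epsilon\}.
$$

The proof is in Appendix A.4. Section 4 shows that both powers of $\epsilon$ occur.

**Comparison with privacy.** By group privacy, a 1-differentially private algorithm with $m$ examples and excess risk $\epsilon$ forces $N(2\epsilon)\le2e^m$. Conversely, the exponential mechanism (McSherry and Talwar, 2007) attains excess risk $O(\epsilon)$ with $O(\epsilon^{-2}\log(2N(\epsilon)))$ examples. Hence both notions permit learning exactly when $N$ is finite at every scale. Privacy pays for $\log N$, and ADS pays for $N$.

## 4 Sharp Rates

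All proofs for this section are in Appendix B.

### 4.1 Classification and Lipschitz losses

**Theorem 3.** *Let $\gamma\le1$. Then*
$$
\mathcal E(n,\gamma)\asymp\min\left\{1,\ \inf_{\epsilon>0}\left(\epsilon+\sqrt{\frac{M(\epsilon)}{n\gamma}}\right)\right\}
$$
*in each of the following settings.*

1. *$\mathcal W$ is a countable class of at least two binary classifiers, the loss is the 0–1 loss, and $M=N$.*
2. *$\mathcal W$ is a compact metric space of diameter one, $\mathcal Z$ consists of all 1-Lipschitz maps $z:\mathcal W\to[0,1]$, and $\ell(w,z)=z(w)$. Here $M(\epsilon)$ is the least number of closed $\epsilon$-balls covering $\mathcal W$.*

**Example 4.1 (VC classes and thresholds).** Label a shattered set of size $v$ at random. By Hoeffding's inequality, a fixed classifier has error at most $1/4$ on it with probability at most $e^{-v/8}$. Thus $N(1/4)\ge e^{v/8}$, and the required budget is exponential in the VC dimension.

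For thresholds on $m$ ordered points, each of the $m+1$ classifiers is identified by at most two labeled points. Hence $N(\epsilon)=m+1$ for $\epsilon<1/2$, and the rate is $\min\{1,\sqrt{m/B}\}$ although the VC dimension is one.

### 4.2 The effect of convexity and linearity

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$.

**Theorem 4 (Three exponents).** *Let $d\ge2$, $\mathcal W=\frac12\mathbb B$ and $\gamma\le1$. The following rates hold with constants independent of $d$.*

| Loss family | $\mathcal E(n,\gamma)\asymp$ |
|---|---|
| All 1-Lipschitz functions into $[0,1]$ | $(1+n\gamma)^{-1/(d+2)}$ |
| All convex 1-Lipschitz functions into $[0,1]$ | $(1+n\gamma)^{-1/(d+1)}$ |
| $\ell(w,z)=\frac12-\langle w,z\rangle$, with $z\in\mathbb B$ | $(1+n\gamma)^{-2/(d+2)}$ |

*The last upper bound holds for every compact convex $\mathcal W\subseteq\frac12\mathbb B$.*

For fixed $d$, the covering number $N(\epsilon)$ has order $\epsilon^{-d}$ in the first two rows and $\epsilon^{-(d-1)/2}$ in the third. The required budgets are therefore of order $N/\epsilon^2$, $N/\epsilon$ and $N/\epsilon^{3/2}$, respectively. So covering numbers alone do not determine the price of ADS. The margin posterior attains all three rates.

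### 4.3 The leading constant for finitely many hypotheses

**Theorem 5.** *Let $\mathcal W=\{1,\dots,K\}$, $\mathcal Z=[0,1]^K$ and $\ell(w,z)=z_w$. Then*
$$
\mathcal E(n,\gamma)\le\sqrt{(2+\gamma)K/B}.
$$
*If $K\to\infty$, $K/B\to0$ and $\gamma\to0$, then*
$$
\mathcal E(n,\gamma)=(1+o(1))\sqrt{\frac{2K}{n\gamma}}.
$$

The orders $\sqrt{K/B}$ and $B^{-1/(d+2)}$ are familiar from bandit optimization with $B$ queries (Kleinberg et al., 2008; Bubeck et al., 2011). In these two problems, ADS costs about as much as observing only $n\gamma$ noisy loss values.

## 5 Generalization and Gibbs Posteriors

We now return to the use of ADS as a generalization certificate. The proofs are in Appendix C.

**Corollary 1.** *For a symmetric loss, every $\gamma$-ADS algorithm satisfies*
$$
\mathrm{err}(A)\ge\frac{D}{105\sqrt{1+n\gamma}}
\qquad\text{and}\qquad
|\overline{\mathrm{gen}}|\le\gamma\cdot\mathrm{err}(A)\quad\text{for every }\mu.
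$$

By the first inequality, algorithms with $\gamma_n=O(1/n)$ have worst-case excess risk bounded away from zero. Excess risk $O(n^{-1/2})$ requires $\gamma_n$ to stay bounded away from zero, so the known $O(\gamma_n)$ generalization bound cannot vanish in that regime.

The second inequality repairs this. For an algorithm that learns, the generalization gap vanishes even at constant $\gamma$.

**Theorem 6 (Gibbs posteriors are suboptimal).** *Let the loss be symmetric, and let $P_S\propto e^{-\beta L_S}\pi$. The prior $\pi$ and inverse temperature $\beta\ge0$ are data independent, but may depend on $n$ and $\gamma$. If this algorithm is $\gamma$-ADS, then*
$$
\mathrm{err}(A)\ge\frac{D}{4+32\log(1+n\gamma)}.
$$

For two hypotheses, a Gibbs posterior thus needs budget $e^{\Omega(1/\epsilon)}$, while the optimal budget has order $\epsilon^{-2}$. No sharper analysis of the Gibbs posterior can close this gap.

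**Remark 1 (ADS at one distribution).** Suppose (1) is required only for one distribution $\mu_0$, still for all neighboring datasets. Then $\mathrm{err}(A)\le\epsilon$ implies $1+B\ge N(2\epsilon)/2$. For symmetric losses it also implies $\epsilon\ge D/(74(1+B))$. The dependence on covering numbers and the obstruction at $\gamma_n=O(1/n)$ therefore persist under this weaker reading.

## 6 Conclusion and Limitations

For symmetric losses, the price of adaptive density stability is determined by the budget $n\gamma$ and the maximin margin. In finite dimension, the margin posterior reduces the dependence on $1/\epsilon$ from exponential to polynomial. No ADS algorithm avoids the dependence on the covering number.

**Limitations.** First, the lower bound of Theorem 1 can fail without symmetry. For $\ell(w,z)=\mathbf 1\{w=z\}$ on $K$ letters, a uniform guess has excess risk at most $1/K$, while $\Phi(B)\ge1/(1+B)$. For general asymmetric losses, Theorem 2 leaves a factor of order $1/(\epsilon\mathcal E_0)$ in the budget, besides a constant rescaling of $\epsilon$. Second, outputs are restricted to the comparison class $\mathcal W$. Third, we make no claim that (4) can be sampled efficiently.

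## References

- N. Alon, S. Moran, H. Schefler and A. Yehudayoff. A unified characterization of private learnability via graph theory. *COLT*, 2024.
- H. Asi and J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.
- H. Asi, J. Ullman and L. Zakynthinou. From robustness to privacy and back. *ICML*, 2023.
- B. Balle, J. Bell, A. Gascón and K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.
- R. F. Barber and J. Duchi. Privacy and statistical risk: Formalisms and minimax bounds. arXiv:1412.4451, 2014.
- A. Beimel, K. Nissim and U. Stemmer. Characterizing the sample complexity of pure private learners. *JMLR*, 2019.
- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- E. Bronshtein and L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 1975.
- S. Bubeck, R. Munos and G. Stoltz. Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science*, 2011.
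- A. Chakraborty, Y. Luo and R. F. Barber. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701, 2026.
- F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin and Y. Xu. Assouad, Fano, and Le Cam with interaction. *NeurIPS*, 2024.
- R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 1974.
- A. Epasto, M. Mahdian, V. Mirrokni and M. Zampetakis. Optimal approximation–smoothness tradeoffs for soft-max functions. *NeurIPS*, 2020.
- S. Hopkins, G. Kamath, M. Majid and S. Narayanan. Robustness implies privacy in statistical estimation. *STOC*, 2023.
- R. Kleinberg, A. Slivkins and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.
- A. Martins and R. Astudillo. From softmax to sparsemax. *ICML*, 2016.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- M. H. Momeni Hamaneh, M. M. Mojahedian and M. H. Yassaee. Generalization bounds via vector-valued $L_p$ correlation $V_\alpha$. arXiv:2610.29425, 2026.

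## Appendix A. Proofs for Section 3: The Margin Framework

### A.1 Two preliminary lemmas

Any nonempty family of nonnegative finite measures has a greatest lower bound in the lattice of finite signed measures. Define the *floor* of an algorithm by $\phi=\bigwedge_\mu P_\mu$, and write $\|\phi\|=\phi(\mathcal W)$.

**Lemma 1 (The floor).** *If $A$ is $\gamma$-ADS and $\mathrm{err}(A)\le\delta$, then:*

- (a) *$|P_S-P_{S'}|\le\gamma\phi$ for neighboring datasets;*
- (b) *$|P_\mu-P_\nu|\le B\,\mathrm{TV}(\mu,\nu)\,\phi$ for all $\mu,\nu$;*
- (c) *$P_\mu\le(1+B)\phi$ for all $\mu$;*
- (d) *$\mathcal E_0\|\phi\|\le\delta$, and for symmetric losses $\|\phi\|\le2\delta/D$.*

*Proof.* The measure $|P_S-P_{S'}|/\gamma$ lies below every $P_\mu$, which gives (a).

For (b), couple the two samples so that each coordinate differs with probability at most $\mathrm{TV}(\mu,\nu)$. Apply (a) once for each differing coordinate and take expectations.

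By (b), $P_\mu-B\phi\le P_\nu$ for every $\nu$. Taking the infimum over $\nu$ gives (c). In particular, $\|\phi\|>0$.

Since $\phi\le P_\mu$, we have $\int\Delta_\mu\,d\phi\le\delta$ for every $\mu$. Normalizing $\phi$ gives the first part of (d). For a symmetric loss, let $[z]$ denote the point mass at $z$. Then, for every $w$,
$$
\Delta_{[z]}(w)+\Delta_{[\bar z]}(w)=\sup\ell(\cdot,z)-\inf\ell(\cdot,z).
$$
The supremum of the right side over $z$ is $D$, so $\mathcal E_0\ge D/2$. ∎

**Lemma 2 (Standard risk decomposition).** *Suppose $|P_S-P_{S'}|(\mathcal W)\le\kappa$ for all neighboring datasets. Then $|\overline{\mathrm{gen}}|\le\kappa D/2$. If also $\int(L_S-\inf L_S)\,dP_S\le a$ for every $S$, then*
$$
\mathrm{err}(A)\le a+\min\{\kappa D/2,\ 2\mathfrak R_n\}.
$$

*Proof.* Let $S^{(i)}$ be $S$ with $Z_i$ replaced by an independent copy. Then
$$
\overline{\mathrm{gen}}=\frac1n\sum_i\mathbb E\int\ell(w,Z_i)\,(P_{S^{(i)}}-P_S)(dw).
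$$
Each integrand has oscillation at most $D$, and each signed measure has total mass zero. This proves the first claim. Symmetrization gives $\overline{\mathrm{gen}}\le2\mathfrak R_n$. The second claim follows because $\mathbb E\inf L_S\le\inf L_\mu$. ∎

### A.2 Proof of Theorem 1: upper bound

We analyze (4).

**Step 1: Normalization.** The map $\tau\mapsto\int(r_S-\tau)_+\,d\pi$ is continuous and is strictly decreasing while positive. It is at least $\psi$ at $0$ and vanishes at $1$. Hence it equals $\psi$ at a unique $\tau_S\in[0,1)$.

**Step 2: Stability.** Replacing one example changes $L_S(w')-L_S(w)$ by at most $2\rho(w,w')/n$. By (2), $|r_S-r_{S'}|\le2/n$ everywhere. Therefore
$$
\int(r_{S'}-\tau_S-2/n)_+\,d\pi\le\psi,
$$
so $\tau_{S'}\le\tau_S+2/n$. The same holds with $S$ and $S'$ exchanged. Thus
$$
|p(w|S)-p(w|S')|\le\frac{4(1-\eta)}{n\psi}=\gamma\eta.
$$
Every marginal density is at least $\eta$, so the algorithm is $\gamma$-ADS.

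**Step 3: Accuracy.** By (3), the second term of (4) is supported on hypotheses of empirical excess risk at most $\epsilon$. Lemma 2 applies with $a=\epsilon+\eta D$ and $\kappa=\gamma\eta$, giving
$$
\mathrm{err}(A)\le\epsilon+\eta D+\min\{\gamma\eta D/2,\ 2\mathfrak R_n\}.
$$
Use $\eta\le4/(1+B\psi)$, choose priors with $\psi\to\Psi(\epsilon)$, and optimize over $\epsilon$. When $\Psi(\epsilon)=0$, use a constant algorithm, whose excess risk is at most $D$. ∎

### A.3 Proof of Theorem 1: lower bound

Let $A$ be $\gamma$-ADS with $\mathrm{err}(A)\le\delta$, where $\delta>0$. Set $\epsilon=32\delta$. We first prove that
$$
(1+B)\int r^\epsilon_\mu\,d\phi\ge\tfrac78\qquad\text{for every }\mu. \tag{5}
$$

Fix $\mu$ and put
$$
L=L_\mu,\qquad G=\{\Delta_\mu\le8\delta\},\qquad r_*=\inf_{w\in G}r^\epsilon_\mu(w).
$$
Markov's inequality gives $P_\mu(G)\ge7/8$. If $r_*=1$, then (5) follows from Lemma 1(c). Otherwise fix $t\in(r_*,1)$.

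**Step 1: Construct two nearby problems.** By (2), there are $w_0\in G$ and $w_1\in\mathcal W$ with
$$
t\rho(w_0,w_1)>L(w_1)-L(w_0)+\epsilon.
$$
By the definition of $\rho$ and symmetry, some $g=\ell(\cdot,z)$ satisfies
$$
t\,(g(w_0)-g(w_1))>L(w_1)-L(w_0)+\epsilon. \tag{6}
$$
For $|s|\le1$, define
$$
\nu_s=\tfrac12\mu+\tfrac{1+s}4[z]+\tfrac{1-s}4[\bar z].
$$
Then $2L_{\nu_s}=L+sg+\text{constant}$, and $\mathrm{TV}(\nu_s,\nu_0)\le|s|/4$.

**Step 2: No hypothesis is good for both.** Compare any $w$ with $w_1$ under $\nu_t$ and with $w_0$ under $\nu_{-t}$. By (6),
$$
\begin{aligned}
2\Delta_{\nu_t}(w)+2\Delta_{\nu_{-t}}(w)
&\ge2L(w)-L(w_0)-L(w_1)+t(g(w_0)-g(w_1))\\
&>2L(w)-2L(w_0)+\epsilon\\
&\ge16\delta.
\end{aligned}
$$
Let $Q=P_{\nu_t}\wedge P_{\nu_{-t}}$. The left side has $Q$-integral at most $4\delta$. Hence $Q(\mathcal W)\le1/4$.

**Step 3: The floor must charge $G$.** Since $\Delta_{\nu_0}=\Delta_\mu/2$, Markov's inequality gives $P_{\nu_0}(G)\ge3/4$. Lemma 1(b), applied to both $\nu_t$ and $\nu_{-t}$, gives
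$$
P_{\nu_0}\le Q+\tfrac{Bt}4\phi.
$$
Evaluating at $G$ yields $Bt\,\phi(G)\ge2$. Letting $t\downarrow r_*$, we obtain
$$
B\int r^\epsilon_\mu\,d\phi\ge Br_*\phi(G)\ge2.
$$
This proves (5).

**Step 4: Normalize the floor.** Use $\phi/\|\phi\|$ as a prior. Since $\Psi\le1$, inequality (5) and Lemma 1(d) give
$$
1+B\Psi(32\delta)\ge(1+B)\Psi(32\delta)\ge\frac7{8\|\phi\|}\ge\frac{7D}{16\delta}.
$$
Therefore $\Phi(B)\le32\delta+16\delta/7\le35\delta$.

**Step 5: The statistical term.** This step is the standard random-sign argument and does not use ADS. Put $f=\frac12-\ell$. Given $z_1,\dots,z_n$, repeat each point eight times to obtain $y_1,\dots,y_{8n}$. Draw independent signs $\sigma_j$. Let $\mu_\sigma$ choose a uniform index $j$ and return $y_j$ if $\sigma_j=1$, and $\bar y_j$ otherwise. Then
$$
\tfrac12-L_{\mu_\sigma}(w)=\frac1{8n}\sum_j\sigma_jf(w,y_j). \tag{7}
$$
A sum of eight signs has mean absolute value $35/16\ge2$. By Jensen's inequality, the expected supremum of (7) is at least one quarter of the Rademacher average of $z_1,\dots,z_n$.

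Now condition on the sampled indices, of which there are at most $n$. The remaining signs are independent of $W$ and contribute zero in expectation. Unnormalized Rademacher averages increase when points are added, so the expectation of (7) at $W$ is at most $n\mathfrak R_n/(8n)$. Taking the supremum over $z_1,\dots,z_n$ gives
$$
\mathrm{err}(A)\ge\mathfrak R_n/4-\mathfrak R_n/8.\qquad∎
$$

### A.4 Proof of Theorem 2

By (3),
$$
\Psi(2\epsilon)\ge\epsilon/N(\epsilon)\qquad(0<\epsilon\le1). \tag{8}
$$
If $B\ge N(\epsilon)/\epsilon^2$, then $\Phi(B)\le3\epsilon$. For $\gamma\le1$, Theorem 1 gives $\mathcal E(n,\gamma)\le6\Phi(B)$, which proves part 1.

For part 2, Markov's inequality and Lemma 1(c) give
$$
\phi\{\Delta_\mu\le2\epsilon\}\ge\frac1{2(1+B)}\qquad\text{for every }\mu.
$$
Thus $N(2\epsilon)\le2(1+B)\|\phi\|$. Now use $\|\phi\|\le1$ and Lemma 1(d). ∎

## Appendix B. Proofs for Section 4: Sharp Rates

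### B.1 Proof of Theorem 3

Both settings are symmetric, with $D=1$. We show that
$$
\Psi(2\epsilon)\ge\frac{\epsilon}{M(\epsilon)}\quad(\epsilon\le1),
\qquad
\Psi(\epsilon)\le\frac{6\epsilon}{M(2\epsilon)}\quad(\epsilon>0). \tag{9}
$$
The first inequality follows from (8). In the Lipschitz setting, this uses $N\le M$, which follows by taking the uniform prior on a net. We prove the second inequality in each setting.

**Classification.** Here $\rho$ is the discrete metric. Fix $\mu$. If no classifier beats all others by more than $2\epsilon$, then $r^\epsilon_\mu\le3\epsilon\,\mathbf 1\{\Delta_\mu\le\epsilon\}$.

Otherwise, mix $\mu$ with $\frac12([z]+[\bar z])$, which scales all risk differences by a common factor. Choose the mixture $\nu$ so that the best classifier leads by exactly $2\epsilon$. Then $r^\epsilon_\nu$ is at most $3\epsilon$ at that classifier and is zero elsewhere.

In both cases, every prior satisfies
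$$
\inf_\nu\int r^\epsilon_\nu\,d\pi\le3\epsilon\,\pi\{\Delta_\mu\le\epsilon\}.
$$
Hence $\Psi(\epsilon)\le3\epsilon/N(\epsilon)\le3\epsilon/N(2\epsilon)$.

**Lipschitz losses.** Here $\rho$ is the given metric. A maximal set of points at pairwise distances greater than $2\epsilon$ has at least $M(2\epsilon)$ elements, and their closed $\epsilon$-balls are disjoint. Given $\pi$, choose one of these points $x$ whose ball has mass at most $1/M(2\epsilon)$.

Let $\mu$ be the point mass at the loss function $\min\{\rho(x,\cdot),2\epsilon\}$. The margin vanishes outside the ball. It is at most $6\epsilon$ inside, because every numerator in (2) is at most $3\epsilon$ and $\sup_{w'}\rho(w,w')\ge1/2$. This proves (9).

**From (9) to the rate.** Always $\Phi\le1$. If $s=\epsilon+\sqrt{M(\epsilon)/B}\le1$, then
$$
\Phi(B)\le2s+\frac{M(s)}{Bs}\le3s.
$$
Conversely, for every $\epsilon>0$,
$$
\epsilon+\frac1{1+B\Psi(\epsilon)}
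\ge\min\left\{\frac12,\ \epsilon+\frac{M(2\epsilon)}{12B\epsilon}\right\}
\ge\frac14\min\left\{1,\ 2\epsilon+\sqrt{\frac{M(2\epsilon)}B}\right\}.
$$
Theorem 1 completes the proof. ∎

### B.2 Proof of Theorem 4

In all three cases $\rho$ is the Euclidean distance. The first row follows from Theorem 3 and the volume bounds $(2\epsilon)^{-d}\le M(\epsilon)\le(1+1/\epsilon)^d$. The other rows use the following lemma.

**Lemma 3 (Margins of convex risks).** *Let $\mathcal W$ be compact and convex, let $\rho$ be Euclidean, and let $L_\mu$ be convex. Put $C=\{\Delta_\mu\le\epsilon\}$ and let $T\ge\max\{\epsilon,\operatorname{diam}C\}$. Then*
$$
r^{4\epsilon}_\mu(w)\ge\frac{2\epsilon}{3T}\qquad\text{whenever }\Delta_\mu(w)\le2\epsilon.
$$

*Proof.* Let $w^*$ minimize $L_\mu$. If $\Delta_\mu(w')>\epsilon$, convexity places $w^*+\epsilon(w'-w^*)/\Delta_\mu(w')$ in $C$. Hence every $w'$ satisfies
$$
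|w'-w^*|\le T\max\{1,\Delta_\mu(w')/\epsilon\}.
$$
For $\Delta_\mu(w)\le2\epsilon$, the denominator in (2) is therefore at most $T(3+\Delta_\mu(w')/\epsilon)$. At level $4\epsilon$, the numerator is at least $2\epsilon+\Delta_\mu(w')$. The ratio is at least $2\epsilon/(3T)$, a number below one. ∎

Let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$, with $\omega_0=1$. We use two elementary facts. First, $\omega_k\le2\omega_{k-1}$. Second, the $a$-neighborhood of a segment of length $l$ in $\mathbb R^k$ has volume $\omega_ka^k+\omega_{k-1}a^{k-1}l$.

**Convex losses: upper bound.** Let $\pi$ be uniform on $\mathcal W$, and let $\epsilon\le1$. Put $T=\max\{\epsilon,\operatorname{diam}C\}$. By convexity,
$$
(1-\epsilon)C+\epsilon\mathcal W\subseteq\{\Delta_\mu\le2\epsilon\}.
$$
The left side contains the $\epsilon/2$-neighborhood of a segment of length $(1-\epsilon)\operatorname{diam}C$. Its prior mass is therefore at least
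$$
\epsilon^{d-1}\big(\epsilon+(1-\epsilon)\operatorname{diam}C\big)\ge\epsilon^{d-1}T.
$$
Lemma 3 gives $\Psi(4\epsilon)\ge\frac23\epsilon^d$. For $B\ge1$, taking $\epsilon=B^{-1/(d+1)}$ yields $\Phi(B)\le6B^{-1/(d+1)}$. For $B<1$, use $\Phi\le1$. The upper bound of Theorem 1 applies, since it does not require symmetry.

**Convex losses: lower bound.** Use the losses $|x-\cdot|$ with $x\in\mathcal W$. Averaging over uniform $x$ gives $N(\epsilon)\ge(2\epsilon)^{-d}$. Two antipodal boundary points give $\mathcal E_0\ge1/2$. By Theorem 2, excess risk at most $\epsilon$ forces $1+B\ge(4\epsilon)^{-(d+1)}$.

**Linear losses: upper bound.** Let $\mathcal W\subseteq\frac12\mathbb B$ be compact and convex. Let $\pi$ be the law of the nearest point of $\mathcal W$ to a uniform point $Y\in4\mathbb B$. This prior adapts the projection device used for polytope approximation by Dudley (1974) and by Bronshtein and Ivanov (1975).

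Fix $\epsilon\le1$ and write $\mathbb E_\mu Z=s\theta$, where $|\theta|=1$ and $0\le s\le1$. Put
$$
a=\min\{1,\sqrt{\epsilon/s}\}\ge\sqrt\epsilon,
$$
with $a=1$ if $s=0$. Let $l$ be the diameter of the projection of $C=\{\Delta_\mu\le\epsilon\}$ onto $\theta^\perp$. The width of $C$ in direction $\theta$ is at most $a^2\le a$. Thus Lemma 3 applies with $T=l+a$.

Consider points
$$
Y=v+h\theta+u,\qquad v\in C,\quad h\in[1,2],\quad|u|\le a.
$$
They all lie in $4\mathbb B$. If $w$ is the nearest point of $\mathcal W$ to such a $Y$, then
$$
0\ge\langle Y-w,v-w\rangle
=|v-w|^2+h\langle\theta,v-w\rangle+\langle u,v-w\rangle
\ge h\langle\theta,v-w\rangle-\frac{a^2}4.
$$
Consequently,
$$
\Delta_\mu(w)=\Delta_\mu(v)+s\langle\theta,v-w\rangle\le\epsilon+sa^2/4\le2\epsilon.
$$

The projection of this set of points $Y$ onto $\theta^\perp$ contains the $a$-neighborhood of a segment of length $l$. Each nonempty fiber has length at least one. By Fubini's theorem,
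$$
\pi\{\Delta_\mu\le2\epsilon\}
\ge\frac{\omega_{d-1}a^{d-1}+\omega_{d-2}a^{d-2}l}{4^d\omega_d}
\ge\frac{Ta^{d-2}}{4^{d+1}}.
$$
The factor $T$ cancels against Lemma 3, giving
$$
\Psi(4\epsilon)\ge4^{-(d+2)}\epsilon^{d/2}.
$$
Take $\epsilon=16B^{-2/(d+2)}$ if this is at most one, and otherwise use $\Phi\le1$. We obtain $\Phi(B)\le\min\{1,80B^{-2/(d+2)}\}$.

**Linear losses: lower bound.** Let $\mathcal W=\frac12\mathbb B$ and $\mu=[\theta]$ with $|\theta|=1$. Then $\Delta_\mu(w)\ge|w-\theta/2|^2$, with equality on the boundary of $\mathcal W$.

Let $\epsilon\le1/4$. A positive margin requires $|w-\theta/2|\le\sqrt\epsilon$. Comparing such a $w$ with a boundary point at distance $2\sqrt\epsilon$ from $\theta/2$ gives $r^\epsilon_\mu(w)\le5\sqrt\epsilon$.

A ball of radius $R$ contains at most a fraction $R^{d-1}$ of the unit sphere, by monotonicity of surface area for convex bodies. Averaging over uniform $\theta$ therefore gives
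$$
\Psi(\epsilon)\le5\sqrt\epsilon\,(2\sqrt\epsilon)^{d-1}=\tfrac52(4\epsilon)^{d/2}.
$$
Put $b=(1+B)^{-2/(d+2)}$. For $\epsilon<b/4$ we have $1+B\Psi(\epsilon)\le7/(2b)$. Hence $\Phi(B)\ge b/4$. The loss is symmetric, so Theorem 1 completes the proof. ∎

### B.3 Proof of Theorem 5

**Upper bound.** For $\eta\in(0,1]$, put $\beta=B\eta/(2K)$ and define
$$
x_w=(\tau-\beta L_S(w))_+,
\qquad
P_S(w)=\frac\eta K+(1-\eta)x_w,
$$
where $\tau$ is chosen so that $\sum_wx_w=1$. As in Appendix A.2, one replacement changes each $x_w$ by at most $2\beta/n=\gamma\eta/K$. The algorithm is thus $\gamma$-ADS.

Let $x_*=\max_wx_w$. The empirical excess risk of $x$ is
$$
\frac1\beta\sum_wx_w(x_*-x_w)\le\frac{x_*-x_*^2}\beta\le\frac1{4\beta}.
$$
Lemma 2 gives
$$
\mathrm{err}(A)\le\frac K{2B\eta}+\left(1+\frac\gamma2\right)\eta.
$$
Choose $\eta=\sqrt{K/((2+\gamma)B)}$. If this exceeds one, the claimed bound is trivial.

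**Lower bound.** Put $t_0=\sqrt{K/(2B)}$. Take an integer $2\le m<K$ with $mt_0\le1$, and set
$$
t=t_0(1-2t_0)(1-m/K).
$$
Let $J$ consist of the $m$ hypotheses with the smallest floor mass. Then
$$
\phi(J^c)\ge(1-m/K)\|\phi\|,
\qquad
\phi(w)\le\frac{\|\phi\|}{K-m}\quad(w\in J).
$$

All loss vectors below equal one outside $J$, so we describe only their restrictions to $J$. Let $\mu_0$ put mass $t$ on each indicator vector $\mathbf 1_{\{j\}}$, $j\in J$, and the remaining mass on zero. Choose $w\in J$ with $P_{\mu_0}(w)\le1/m$. Obtain $\mu_1$ by moving the mass at $\mathbf 1_{\{w\}}$ to $\mathbf 1_{J\setminus\{w\}}$.

Under $\mu_1$, the risk is $0$ at $w$, $2t$ on $J\setminus\{w\}$, and $1$ outside $J$. By Lemma 1(b) and $P_{\mu_1}\ge\phi$,
$$
\begin{aligned}
\mathrm{err}(A)
&\ge2t\,(1-P_{\mu_1}(w))+(1-2t)P_{\mu_1}(J^c)\\
&\ge2t\left(1-\frac1m\right)+\|\phi\|\left[(1-2t)\left(1-\frac mK\right)-\frac{2Bt^2}{K-m}\right].
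\end{aligned}
$$
The bracket is nonnegative, because $2Bt^2/(K-m)=(1-2t_0)^2(1-m/K)$ and $t\le t_0\le1/2$. Thus $\mathrm{err}(A)\ge2t(1-1/m)$.

When $K\to\infty$ and $t_0\to0$, take $m=\lfloor\min\{\sqrt K,1/t_0\}\rfloor$. The lower bound is then $(1-o(1))\sqrt{2K/B}$. ∎

## Appendix C. Proofs for Section 5: Generalization and Gibbs Posteriors

### C.1 Proof of Corollary 1 and Remark 1

Under $\frac12([z]+[\bar z])$, all hypotheses have the same risk. Since $\sup_{w'}\rho(w,w')\ge D/2$ for every $w$, this gives
$$
\Psi(\epsilon)\le2\epsilon/D. \tag{10}
$$
If $\epsilon<D/\sqrt{1+B}$, then $1+B\Psi(\epsilon)\le3\sqrt{1+B}$. Hence $\Phi(B)\ge D/(3\sqrt{1+B})$, and Theorem 1 gives the first inequality of the corollary.

For the second, Lemmas 1 and 2 give
$$
|\overline{\mathrm{gen}}|\le\gamma\|\phi\|D/2\le\gamma\cdot\mathrm{err}(A).
$$

For Remark 1, parts (a)–(c) of Lemma 1 hold with $P_{\mu_0}$ in place of $\phi$; part (c) follows from (b) with $\nu=\mu_0$. The argument of Appendix A.4 then gives $N(2\epsilon)\le2(1+B)$. The proof of (5) used only parts (b) and (c), so $(1+B)\Psi(32\epsilon)\ge7/8$. By (10),
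$$
\epsilon\ge\frac{7D}{512(1+B)}\ge\frac D{74(1+B)}.\qquad∎
$$

### C.2 Proof of Theorem 6

Fix $z$ such that $g=\ell(\cdot,z)$ has oscillation $a=\sup g-\inf g>0$. It suffices to prove the bound with $a$ in place of $D$. We may assume $\mathrm{err}(A)<a/4$.

**Step 1: ADS bounds the inverse temperature.** We have
$$
P_{[z]}\propto e^{-\beta g}\pi,
\qquad
P_{[\bar z]}\propto e^{\beta g}\pi.
$$
Accuracy under these two point masses implies that $\pi$ charges both $\{g<\inf g+a/4\}$ and $\{g>\sup g-a/4\}$.

The density ratio of the two laws is proportional to $e^{-2\beta g}$, so it varies by a factor of at least $e^{\beta a}$ between these sets. By Lemma 1(c), the ratio lies in $[(1+B)^{-1},1+B]$ almost everywhere. Hence
$$
\beta a\le2\log(1+B).
$$

**Step 2: The posterior cannot resolve a small bias.** Exchanging one copy of $z$ for $\bar z$ multiplies the output density by a factor of at least $e^{-2\beta a/n}$. It therefore changes the output law by at most $2\beta a/n$ in total variation. Put
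$$
t=\frac1{1+8\log(1+B)},
\qquad
\xi_\pm=\tfrac{1\pm t}2[z]+\tfrac{1\mp t}2[\bar z].
$$
Coupling the samples coordinatewise gives
$$
\mathrm{TV}(P_{\xi_+},P_{\xi_-})\le2\beta at\le\tfrac12.
$$
Moreover, $\Delta_{\xi_+}+\Delta_{\xi_-}=ta$ identically. Integrating this identity against $P_{\xi_+}\wedge P_{\xi_-}$ yields $2\,\mathrm{err}(A)\ge ta/2$. Thus
$$
\mathrm{err}(A)\ge\frac a{4+32\log(1+B)}.
$$
Taking the supremum over $z$ completes the proof. ∎
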